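# Learning Sparse Targets through the Untrainable Weights of a Deep Linear Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Hadamard problem, the inputs are the rows of a $d\times d$ Hadamard matrix and the label is one unknown feature. A fully connected linear network with one or two layers, trained by gradient descent, needs $\Omega(d)$ examples for this problem, whatever its initialization. Warmuth, Kotłowski and Amid, who proved the two-layer bound, left deeper networks open. We show that the bound fails at every depth $L\ge3$. From an open set of initializations, gradient descent on $N$ random examples converges to a predictor with expected squared error $O((\log d)/N)$ for every target. The construction stores the possible answers in first-layer weights that cannot be trained on low-dimensional data, and lets the escape from the origin select one of them. It uses widely separated scales. We also show that polynomially bounded weights and one gradient step suffice at depth $O(d\log d)$.

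## 1 Introduction

In many regression problems, the label depends on only a few of the $d$ input features. Multiplicative updates can exploit this and learn from $O(\log d)$ examples [10]. Gradient descent can do the same on a "spindly" network, in which each input is joined to the output by its own chain of weights [3]. Fully connected networks appear to lack this ability. The standard test is the Hadamard problem [17], where the inputs are the rows of a Hadamard matrix and the target is one of its columns.

Two kinds of lower bounds are known. The first rests on symmetry [12, 15, 16]. It applies at any depth, but requires a rotation invariant initialization. The second rests on a rank argument and applies to *every* initialization. After $N$ examples, the squared error averaged over the targets is at least $1-(N+1)/d$ for one linear layer [17, 15], and at least $1-(2N+1)/d$ for two [15]. Warmuth, Kotłowski and Amid [15] point out that their rank argument stops at two layers. This leaves the following questions. Does the lower bound hold for deeper fully connected linear networks? If it does not, how many layers are needed to break it?

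We answer them with an idea from the work of He, Tsai and Ward [8] on low-dimensional data. When the inputs lie in a subspace $\mathcal M$, the first-layer weights normal to $\mathcal M$ are untrainable: they do not move, and the loss does not see them. The normal component of a deep network's predictor moves all the same, because the upper layers keep recombining those weights. In [8] this is a side effect that influences stability. Here we use it as a memory. The untrainable weights hold a table, and training on $\mathcal M$ decides which row is read.

Our results are the following.

1. For data in a subspace, gradient flow on a three-layer linear network can evaluate any decision list of linear tests on the direction of $X^Ty$ (Theorem 2.1). As a result, its normal derivative can be prescribed freely on any finite family of data sets in general position (Corollary 2.1).
2. A random sample does not lie in a proper subspace known in advance. We show that additional hidden units can absorb the examples in $\mathcal M^\perp$, so that the table remains untrainable in the limit (Lemma 3.1).
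3. The lower bound for arbitrary initializations holds exactly when $L\le2$.
   - At every depth $L\ge3$, width $d(N+1)$ suffices for expected error $(12\ln d+5)/N$ on the Hadamard problem (Theorem 4.1). This is the order achieved by the spindly network.
   - At depth $O(d\log d)$, one gradient step from polynomially bounded weights finds the target from $O(\log d)$ examples (Theorem 4.2).

The rest of this section fixes the notation and reviews the rank argument. Section 2 treats data in a subspace, and Section 3 lifts that restriction. Section 4 applies the results to the Hadamard problem, and Section 5 is a summary. The longer proofs are in the appendices.

### 1.1 The basic setting

A fully connected linear network of depth $L$ computes
$$f(x)=W_L\cdots W_1x=w^Tx,\qquad W_\ell\in\mathbb R^{n_\ell\times n_{\ell-1}},\quad n_0=d,\quad n_L=1 .$$
A data set $(X,y)$ has the inputs as the rows of $X$. Except in Theorem 4.2, these rows are linearly independent. We write
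$$r=y-Xw,\qquad J=\tfrac12\|r\|^2,\qquad g=X^Tr .$$
All entries of $\theta=(W_1,\dots,W_L)$ are trained at the same rate, by the gradient flow $\dot\theta=-\nabla J$ or by gradient descent $\theta\leftarrow\theta-\eta\nabla J$. The flow exists for all time, since $\|\theta(t)-\theta(0)\|^2\le tJ(\theta(0))$.

We call $v=(W_L\cdots W_2)^T$ the *hidden vector*. It satisfies
$$w=W_1^Tv,\qquad -\nabla_{W_1}J=vg^T. \tag{1.1}$$
A zero of $r$ is *regular* if the Jacobian of $r$ has full row rank there. Differentiating in $W_1$ shows that this holds whenever $v\ne0$.

The next lemma is the observation on untrainable weights in [8]. It also underlies the lower bounds in [15]. We denote the pseudo-inverse of $X$ by $X^+$.

**Lemma 1.1.** *Let $\Pi$ be the orthogonal projection onto $\ker X$. Then $W_1\Pi$ is constant during training, and the evolution of the other weights does not depend on it. If training converges to a zero of $r$, then*
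$$w(\infty)=X^+y+\Pi\,W_1(0)^Tv(\infty). \tag{1.2}$$

*Proof.* We have $g^T\Pi=0$, and $J$ depends on $W_1$ only through $W_1X^T$. Formula (1.2) splits $w(\infty)$ along the row space and the kernel of $X$. ∎

The learning problem is given by a matrix $H\in\{\pm1\}^{d\times d}$, $d\ge2$, with rows $x_\alpha^T$ and columns $h_j$. For the target $j$, the training set is $\{(x_\alpha,h_j(\alpha)):\alpha\in S\}$, where $S$ is a uniformly random set of $N$ rows. The error of a predictor is
$$R_j(w)=\tfrac1d\|Hw-h_j\|^2 .$$

**Assumption 1.1.** *$H$ is invertible, and $|h_i^Th_j|\le d/2$ for $i\ne j$.*

Hadamard matrices, for which $H^TH=dI$, satisfy this assumption. So does a random sign matrix, with probability tending to one. As in the rank lower bounds, the initialization may depend on $H$ and $N$. Our initializations depend neither on the target nor on the sample.

### 1.2 Warm up: shallow networks and short training

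**Proposition 1.1.** *Let $H$ be a Hadamard matrix. Fix $S$ and the initialization, and let $w^{(j)}$ be the predictor trained on target $j$. Then $\frac1d\sum_jR_j(w^{(j)})\ge1-m/d$, where*

1. *$m=2N+1$ if $L\le2$, for any amount of training [15];*
2. *$m=(T+3)(N+1)$ if $L=3$ and $T$ steps are taken;*
3. *$m=LN+1$ if one step is taken.*

*Proof.* Here $R_j(w)=\|w-e_j\|^2$, and the squared distances from $e_1,\dots,e_d$ to an $m$-dimensional subspace sum to $d-m$. It therefore suffices to confine $w$ to a subspace of dimension at most $m$ that does not depend on the labels. By Lemma 1.1, $w-W_1(0)^Tv$ lies in the row space of $X$.

For $L=1$, the vector $w-w(0)$ lies in that row space. For $L=2$, the vector $v$ and the columns of $W_1X^T$ remain in the span of their $N+1$ initial values.

For $L=3$, set $\mathcal A_0=\operatorname{range}(W_1(0)X^T)$, $\mathcal B_0=\operatorname{span}(W_3(0)^T)$, and
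$$\mathcal A_{t+1}=\mathcal A_t+W_2(0)^T\mathcal B_t,\qquad \mathcal B_{t+1}=\mathcal B_t+W_2(0)\mathcal A_t .$$
By induction, after $t$ steps we have $\operatorname{range}(W_1X^T)\subset\mathcal A_t$, $W_3^T\in\mathcal B_t$, and $W_2-W_2(0)\in\mathcal B_t\otimes\mathcal A_t$. Hence $v\in\mathcal A_{t+1}$. The space $\mathcal A_t\oplus\mathcal B_t$ is a Krylov space of dimension at most $(t+1)(N+1)$.

For one step, let $A_\ell=W_\ell(0)\cdots W_1(0)$ and $A_0=I$, and expand the product of the updated layers. One term is $w(0)^T$. Every other term is a multiple of $g^TA_{\ell-1}^TA_{\ell-1}$, where $\ell$ is the lowest layer contributing an update. ∎

With two layers, the hidden vector can reach only $N+1$ directions. With three, the number may grow during training. The same Krylov structure appears in the infinite-width limit studied in [6]. The difficulty is to make training use these directions in a controlled way.

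## 2 Three-layer networks with low-dimensional data

In this section $L=3$, both hidden layers have width $n$, and the inputs lie in a subspace $\mathcal M$. With $u=W_3^T$ and $v=W_2^Tu$, the flow is
$$\dot W_1=vg^T,\qquad \dot W_2=u(W_1g)^T,\qquad \dot u=W_2W_1g. \tag{2.1}$$

**Prior works on the implicit bias of linear networks.** For balanced initializations, $w$ obeys a closed equation [4], under which its normal component is only rescaled [8]. The rank bound then holds at every depth. For vanishing initializations, the known results give the interpolant of least Euclidean norm [5, 19]. Our initialization will be unbalanced, and only its trainable part will be small.

### 2.1 Selection during the escape from the origin

Fix *tests* $q_1,\dots,q_n\in\mathcal M$. For a data set with $y\neq0$, put
$$\xi=X^Ty/\|X^Ty\|,\qquad \rho_j=q_j^T\xi .$$
We say that $\rho$, or the data set, *selects* $\sigma e_i$, with $\sigma=\pm1$, if
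$$|\rho_j|<1\ \text{ for all } j<i\qquad\text{and}\qquad \sigma\rho_i>1 .$$
Thus $i$ is the first test passed, as in a decision list [14].

Let $D=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$, and let $Q$ have rows $4\lambda_je^{-\lambda_j}q_j^T$. We initialize
$$W_1(0)=\kappa Q,\qquad W_2(0)=\kappa D,\qquad u(0)=0. \tag{2.2}$$
While the weights are $O(\kappa)$, we have $g=X^Ty+O(\kappa^3)$. Use the time $s=\kappa\|X^Ty\|t$ and let $\kappa\to0$. By continuous dependence, $(W_1\xi,W_2,u)/\kappa$ converges to the solution $(p,\Lambda,c)$ of
$$p'=\Lambda^Tc,\quad \Lambda'=cp^T,\quad c'=\Lambda p,\qquad (p,\Lambda,c)(0)=(p^0,D,0), \tag{2.3}$$
where $p_j^0=4\lambda_je^{-\lambda_j}\rho_j$. The convergence is uniform on compact subintervals of the interval of existence.

The usual conservation laws [4], which follow by differentiation, read
$$\Lambda\Lambda^T=D^2+cc^T,\qquad \Lambda^T\Lambda=D^2+pp^T-p^0(p^0)^T. \tag{2.4}$$
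Taking traces gives $\|p\|^2=\|c\|^2+\|p^0\|^2$. Differentiating (2.3) once more, we obtain
$$c_j''=(\lambda_j^2+V)c_j,\qquad p_j''=(\lambda_j^2+V)p_j-(p^Tp^0)p_j^0,\qquad V=\|p^0\|^2+2\|c\|^2, \tag{2.5}$$
with $c_j'(0)=\lambda_jp_j^0$ and $p_j'(0)=0$. The equation for $c$ is a form of the classical Garnier system. Although the network is fully connected, the components of $c$ interact only through the scalar $V$.

An isolated unit with large $\lambda_j$ blows up at about time $1-\lambda_j^{-1}\ln|\rho_j|$. It does so before time $1$ exactly when it passes its test. If the rates are well separated, the passing unit with the smallest rate is the first to blow up. The next lemma shows that the interaction does not change the winner.

**Lemma 2.1.** *Let $\mathcal R\subset\mathbb R^n$ be a finite set of selecting vectors and let $\delta>0$. There are $2\le\lambda_1\le\dots\le\lambda_n$ with the following property. If $\rho\in\mathcal R$ selects $\sigma e_i$, then the solution of (2.3) has $\|c\|\to\infty$ at a finite time $s^*$. Moreover, for all $s$ close to $s^*$,*
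$$\Big\|\frac{\Lambda^Tc}{\|\Lambda^Tc\|}-\sigma e_i\Big\|<\delta\qquad\text{and}\qquad c^T\Lambda p\ge\tfrac12\|c\|^3 .$$

The direction chosen near the origin survives the rest of training.

**Lemma 2.2.** *Let $\mathcal F$ be a finite family of selecting data sets with inputs in $\mathcal M$, and let $\varepsilon>0$. There are $D$ and $\kappa$ such that, for every data set in $\mathcal F$, the flow from (2.2) converges to a zero of $r$ with $v(\infty)\ne0$. If the data set selects $\sigma e_i$, then*
$$\big\|v(\infty)-\sigma\|X^+y\|^{2/3}e_i\big\|<\varepsilon .$$

### 2.2 The predictor in the normal directions

We now fill the untrainable weights.

**Theorem 2.1.** *Let $\mathcal F$ be as in Lemma 2.2, let $z_1,\dots,z_n\in\mathcal M^\perp$, and let $\varepsilon>0$. There is an initialization with $u(0)=0$ from which, for every data set in $\mathcal F$, the flow converges to a zero of $r$ with $v(\infty)\neq0$. If the data set selects $\sigma e_i$, then*
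$$\big\|w(\infty)-X^+y-\sigma\|X^+y\|^{2/3}z_i\big\|<\varepsilon .$$

*Proof.* Let $Z$ have rows $z_j^T$, and replace $\kappa Q$ in (2.2) by $\kappa Q+Z$. By Lemma 1.1, $v(t)$ is unchanged and
$$w(\infty)=X^+y+Z^Tv(\infty)+\kappa\Pi Q^Tv(\infty).$$
Now apply Lemma 2.2 with a sufficiently small tolerance. Its proof allows every sufficiently small $\kappa$ once $D$ is fixed, so the last term can also be made small. ∎

**Corollary 2.1.** *Let $(X_j,y_j)$, $j=1,\dots,n$, be data sets with inputs in $\mathcal M$ for which the vectors $X_j^Ty_j$ are nonzero and pairwise non-parallel. Let $b_1,\dots,b_n\in\mathcal M^\perp$ be arbitrary and let $\varepsilon>0$. There is one initialization from which, for every $j$, the flow on $(X_j,y_j)$ converges to a predictor within $\varepsilon$ of $X_j^+y_j+b_j$.*

*Proof.* Let $\xi_j$ be the direction of $X_j^Ty_j$. Take $q_j=(1+\gamma)\xi_j$ and $z_j=\|X_j^+y_j\|^{-2/3}b_j$. For small $\gamma>0$, the $j$-th data set selects $e_j$. ∎

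**Related work.** Finite-time blow-up is a known description of the escape from the origin in deep homogeneous networks [11]. The ordering of blow-up times explains greedy learning in tensor models [18]. Here the ordering is designed so that it evaluates threshold tests. Gradient descent is also known to emulate general learning algorithms on specially wired nonlinear networks [1, 2]. Corollary 2.1 needs neither a nonlinearity nor special wiring, although it makes no claim about efficiency.

## 3 Making weights untrainable

### 3.1 Absorbing the examples in the normal space

Suppose now that the data set has two parts: $(X_1,y_1)$ with inputs in $\mathcal M$, and $(X_2,y_2)$ with inputs in $\mathcal M^\perp$. Either part may be empty. The second part sees the table $Z$, and its gradient could disrupt the selection. We add units that fit it on a much faster time scale.

Let $(W_1^0,W_2^0,u^0)$ be an initialization, and let the rows of $P$ be an orthonormal basis of $\mathcal M^\perp$. Add $\dim\mathcal M^\perp$ units to each hidden layer and set
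$$W_1(0)=\begin{pmatrix}W_1^0\\ BP\end{pmatrix},\qquad W_2(0)=\begin{pmatrix}W_2^0&0\\0&I\end{pmatrix},\qquad u(0)=\begin{pmatrix}u^0\\0\end{pmatrix}. \tag{3.1}$$

**Lemma 3.1.** *Suppose that the flow from $(W_1^0,W_2^0,u^0)$ on $(X_1,y_1)$ alone converges to a zero of the residual with a nonzero hidden vector, or that $X_1$ is empty. Let $\bar w$ be its limiting predictor. For large $B$, the flow from (3.1) on the whole data set converges to a regular zero of $r$, and*
$$\lim_{B\to\infty}w(\infty)=\bar w+X_2^+(y_2-X_2\bar w).$$

The new units thus memorize the second part and, in the limit, change nothing else. They are lazy in the sense of [7]. The splitting into fast and slow motion resembles the slow manifold of [8], with the normal directions now being the fast ones.

### 3.2 Stability

The following form of Polyak's argument [13] lets us pass to discrete steps, perturbed initializations and additional layers.

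**Lemma 3.2.** *Let $r(\theta,\phi)$ be smooth and let $J=\frac12\|r\|^2$. Suppose that the gradient flow of $J(\cdot,\phi^0)$ from $\theta^0$ converges to a regular zero $\theta^*$ of $r(\cdot,\phi^0)$. For every $\varepsilon>0$ there is $\delta>0$ with the following property. If $0\le\mu\le\delta$, then every solution of*
$$\dot\theta=-\nabla_\theta J,\qquad \dot\phi=-\mu\nabla_\phi J$$
*that starts within $\delta$ of $(\theta^0,\phi^0)$ converges to a zero of $r$ within $\varepsilon$ of $(\theta^*,\phi^0)$. The same holds for the Euler scheme with any step $0<\eta\le\delta$.*

## 4 The Hadamard problem

### 4.1 Three layers suffice

**Theorem 4.1.** *Suppose that $L\ge3$ and $H$ is a Hadamard matrix, or that $L\ge4$ and $H$ satisfies Assumption 1.1. Let $12\ln d\le N\le d$, and let all hidden widths be at least $d(N+1)$. Then there are a nonempty open set of initializations and a number $\eta_0>0$ with the following property.*

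*From each of these initializations, gradient flow, and gradient descent with any constant step $0<\eta\le\eta_0$, converge to zero training loss for every sample $S$ and every target $j$. The limiting predictors $w_{S,j}$ satisfy*
$$\max_{1\le j\le d}\ \mathbb E_S\,R_j(w_{S,j})\le\frac{12\ln d+5}{N}.$$

To reach error $1/2$ on the Hadamard problem, two layers therefore need about $d/4$ examples, while three layers need at most $\lceil24\ln d+10\rceil$.

*Proof.* We first treat a three-layer network whose inputs are the unit vectors $e_\alpha$, with labels $h_j(\alpha)$. Its error is $\frac1d\|w-h_j\|^2$.

*Step 1: reserving rows.* We reserve a set $\mathcal I$ of rows for identifying the target. Call $S$ *good* if no two columns of $H$ are equal or opposite on $S\cap\mathcal I$. Put each row in $\mathcal I$ independently with probability $\pi=12\ln d/N$.

Two distinct columns agree on at least $d/4$ rows and disagree on at least $d/4$ rows. For each of these $d(d-1)$ sets $A$ of rows, Maclaurin's inequality gives
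$$\mathbb P(S\cap\mathcal I\cap A=\emptyset)=\mathbb E_S\prod_{\alpha\in S}(1-\pi\mathbf 1_{\alpha\in A})\le(1-\pi/4)^N\le d^{-3}.$$
By averaging, we can fix $\mathcal I$ so that
$$\frac{|\mathcal I|}d+4\,\mathbb P_S(S\text{ is not good})\le\pi+\frac4d\le\frac{12\ln d+4}N. \tag{4.1}$$

*Step 2: the tests and the table.* Let $\mathcal M=\operatorname{span}\{e_\alpha:\alpha\in\mathcal I\}$. Write $h_j=h_j^\parallel+h_j^\perp$ with $h_j^\parallel\in\mathcal M$ and $h_j^\perp\in\mathcal M^\perp$. For $1\le m\le N$ and $1\le j\le d$, put
$$q_{m,j}=(m-\tfrac12)^{-1/2}h_j^\parallel,\qquad z_{m,j}=m^{-1/3}h_j^\perp .$$
Order these $dN$ tests by decreasing $m$, and then by $j$.

Consider a sample with $k=|S\cap\mathcal I|\ge1$, and let $(X_1,y_1)$ be its part in $\mathcal M$. Then
$$\rho_{m,j}=\frac{t_j}{\sqrt{k(m-1/2)}},\qquad t_j=\sum_{\alpha\in S\cap\mathcal I}h_j(\alpha)y_\alpha ,$$
where $t_j$ is an integer with $|t_j|\le k$. If $m>k$, then $|\rho_{m,j}|<1$. If $m=k$, then $|\rho_{m,j}|>1$ when $|t_j|=k$, and $|\rho_{m,j}|<1$ otherwise, because $(k-1)^2<k(k-\frac12)$.

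The target has $t_j=k$. Hence $(X_1,y_1)$ selects a test $(k,i)$ and a sign $\sigma$ such that $\sigma h_i$ matches the labels on $S\cap\mathcal I$. Also $\|X_1^+y_1\|^{2/3}=k^{1/3}$.

Apply Theorem 2.1 to the finite family of all these data sets, and then Lemma 3.1 with one sufficiently large $B$. The resulting hidden widths are at most $dN+d$. For every sample and target, the flow converges to a regular zero, with a predictor as close as we wish to
$$\hat w_\alpha=\begin{cases}y_\alpha,&\alpha\in S,\\ \sigma h_i(\alpha),&\alpha\notin S\cup\mathcal I\text{ and }k\ge1,\\ 0,&\text{otherwise.}\end{cases}$$
For $k=0$ we used that $u(0)=0$, which gives $\bar w=0$.

If $S$ is good, then $\sigma h_i$ is the target and the error of $\hat w$ is at most $|\mathcal I|/d$. In all cases its error is at most $4$. By (4.1), a sufficiently accurate approximation has expected error strictly below $(12\ln d+5)/N$. Larger widths are obtained by adding units whose weights are all zero. These weights remain zero, and the limit remains regular.

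*Step 3: the original inputs.* Let $L=3$ and let $H$ be a Hadamard matrix. Then $x_\alpha=\sqrt d\,Ue_\alpha$, where $U=H^T/\sqrt d$ is orthogonal. The similarity
$$(W_1,W_2,W_3)\mapsto d^{1/6}(W_1U,W_2,W_3)$$
carries the problem with inputs $x_\alpha$ to the problem with inputs $e_\alpha$, up to a constant change of time. Lemma 3.2, without the variable $\phi$, now gives the open set and $\eta_0$. One choice serves all of the finitely many pairs $(S,j)$.

Let $L\ge4$. Write the lowest $L-3$ layers as $K\Phi_1,\dots,K\Phi_{L-3}$, and the top three as $\beta\theta$ with $\beta=K^{-(L-3)/3}$. The scalar factors cancel in the predictor. Initialize $\Phi_1=H^{-T}$ and $\Phi_\ell=I$ for $\ell>1$, padded with zeros. The top three layers then receive $e_\alpha$, padded with zeros, in place of $x_\alpha$.

After a constant change of time, training is the system of Lemma 3.2 with $\phi=(\Phi_\ell)$ and $\mu=\beta^2/K^2$. Taking $K$ large completes the proof. ∎

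### 4.2 Depth/scale trade-off

The initialization in Theorem 4.1 comes from successive limits. It contains the factors $e^{-\lambda_j}$ for a rapidly increasing sequence $\lambda_j$. We have no polynomial bound on the range of its weights or on the training time. A deeper network avoids both defects, and its initialization does not depend on $H$.

**Theorem 4.2.** *Let $k=\lceil30\ln d\rceil$, $B=4^k=d^{O(1)}$ and $L=2dk+1$, and let all hidden widths equal $d$. There is an initialization, with all nonzero entries in $[B^{-2},B^2]$, that has the following property. Let $X\in\{\pm1\}^{N\times d}$ and $y=Xe_j$, and suppose that $(X^Ty)_i\le3N/4$ for all $i\ne j$. Then one gradient step with $\eta=2^k/(NB^4)$ gives*
$$\|w-e_j\|_\infty\le2d^{-3}.$$

Under Assumption 1.1, the hypothesis holds with probability at least $1-de^{-N/32}$. Indeed, the mean of $N$ signs drawn without replacement exceeds its expectation by $1/4$ with probability at most $e^{-N/32}$ [9]. By Proposition 1.1(3), the depth is optimal up to a factor $O(\log^2d)$ for one step and $O(\log d)$ examples.

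*Proof.* We arrange the layers so that the step becomes a multiplicative update, similar to the single large exponentiated gradient step in [16].

Let $i_1,\dots,i_{dk}$ list each coordinate $k$ times, and put $S_m=I+(B-1)e_{i_m}e_{i_m}^T$. Let $A_0=I$, $A_{2m-1}=S_m$, $A_{2m}=S_m^{-1}$ and $w_0=2^{-k}\mathbf 1$. Initialize
$$W_\ell=A_\ell A_{\ell-1}^{-1}\quad(\ell<L),\qquad W_L=w_0^TA_{L-1}^{-1}.$$
The initial predictor is $w_0$. Hence $\bar g=g/N$ differs from $X^Ty/N$ by at most $d2^{-k}$ in each coordinate, and $\|\bar g\|_\infty\le2$.

The product of the updated layers $W_\ell^+$ equals the product of the factors
$$A_\ell^{-1}W_\ell^+A_{\ell-1}=I+B^{-4}(A_\ell^{-2}\mathbf 1)(A_{\ell-1}^2\bar g)^T,\qquad W_L^+A_{L-1}=w_0^T+2^kB^{-4}\bar g^TA_{L-1}^2 .$$
Up to an error of at most $2B^{-2}$ per entry, these factors are $I$ for odd $\ell<L$, $I+\bar g_{i_m}e_{i_m}e_{i_m}^T$ for $\ell=2m$, and $w_0^T$ for $\ell=L$.

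Without the errors, the predictor has coordinates $\tilde w_i=((1+\bar g_i)/2)^k$. We have $|\tilde w_j-1|\le kd2^{-k}\le d^{-3}$, and $|\tilde w_i|\le0.9^k\le d^{-3}$ for $i\ne j$.

Each error has norm at most $2dB^{-2}$, and each product of consecutive error-free factors has norm at most $3^k$. Expanding the product gives
$$\|w-\tilde w\|\le3^k\big((1+2d\,3^kB^{-2})^L-1\big)\le4dL\,(9/16)^k\le d^{-3}.\qquad∎$$

## 5 Summary

The $\Omega(d)$ lower bound on the Hadamard problem holds for all initializations of a fully connected linear network if and only if the depth is at most two. A third layer lets the hidden vector reach as many directions as there are hidden units. During the escape from the origin, the data select one of these directions, and the untrainable weights turn it into a prediction on unseen inputs. No feature map, nonlinearity, sparse wiring or early stopping is involved.

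Any lower bound for deeper linear networks must therefore restrict the initialization, the width or the training. Polynomial bounds on the weights and on the number of steps are not enough if the depth is unrestricted. We do not know whether a lower bound holds when the depth is fixed and the nonzero initial weights have polynomial range.

## Appendix A. Proofs for low-dimensional data

### A.1 Proof of Lemma 2.1

If $E$ is a diagonal sign matrix, then $(Ep,E\Lambda E,Ec)$ solves (2.3) with $E\rho$ in place of $\rho$. We may therefore assume that all $\rho_j\ge0$. All entries of $p,\Lambda,c$ are then nonnegative and nondecreasing. By (2.4), the solution exists as long as $c$ is bounded. Let $i=i(\rho)$ be the selected index, and put $\delta'=\delta/(3\sqrt n)$.

We use the following comparison principle. Let $F(s,\cdot)$ be nondecreasing and locally Lipschitz, and suppose that
$$f''\le\mu^2f+F(s,f),\qquad \bar f''\ge\mu^2\bar f+F(s,\bar f).$$
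Call $f(0)\cosh\mu s+f'(0)\mu^{-1}\sinh\mu s$ the free part of $f$. If it is at most the free part of $\bar f$ for all $s\ge0$, then $f\le\bar f$. This follows from Duhamel's formula and Gronwall's inequality for $(f-\bar f)_+$.

**Step 1: bounds for any nondecreasing rates.** By (2.5), $c_j''\ge\lambda_j^2c_j+2c_j^3$. Comparison gives the first inequality below. Multiplying by $c_j'\ge0$ and integrating gives the second:
$$c_j\ge p_j^0\sinh(\lambda_js),\qquad (c_j')^2\ge\lambda_j^2c_j^2+c_j^4. \tag{A.1}$$
Suppose that
$$\gamma:=\rho_i(1-e^{-\lambda_i})^2>1. \tag{A.2}$$
If the solution exists at time $1/2$, then $c_i(1/2)\ge\gamma\lambda_i/\sinh(\lambda_i/2)$. Since $\int_b^\infty(\lambda^2x^2+x^4)^{-1/2}dx=\lambda^{-1}\operatorname{arsinh}(\lambda/b)$, the solution blows up at a time
$$s^*\le\tau_\rho:=\frac12+\frac1{\lambda_i}\operatorname{arsinh}\frac{\sinh(\lambda_i/2)}{\gamma}<1 .$$
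The number $\tau_\rho$ does not depend on the other rates.

For $j<i$, we have $(c_j'c_i-c_jc_i')'=(\lambda_j^2-\lambda_i^2)c_ic_j\le0$. Hence $c_j/c_i$ is nonincreasing.

For $j>i$, put $\bar f=\frac{c_j'(0)}{c_i'(0)}e^{(\lambda_j-\lambda_i)s}c_i$. This function has the same initial data as $c_j$. It satisfies $\bar f''\ge(\lambda_j^2+V)\bar f$, because $c_i'\ge\lambda_ic_i$. Thus $c_j\le\bar f$, and
$$\frac{c_j}{c_i}\le\frac{\lambda_j^2\rho_j}{\lambda_i^2\rho_i}\,e^{-(\lambda_j-\lambda_i)(1-\tau_\rho)}\qquad(j>i,\ 0<s<s^*). \tag{A.3}$$

**Step 2: choice of the rates.** By the *$m$-system* we mean (2.3) with only the first $m$ units. We choose $\lambda_1,\lambda_2,\dots$ in turn so that the following hold for every $\rho\in\mathcal R$.

- (a) The $m$-system exists on $[0,\frac12]$, and $V<1$ there.
- (b) If $i>m$, it exists on $[0,1]$.
- (c) If $i\le m$, it exists up to some time in $(0,1)$ at which $c_j<\delta'c_i$ for all $j<i$.
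- (d) If $i\le m$, then (A.2) holds, and the right side of (A.3) is at most $\delta'$ for $i<j\le m$.

For $m=0$ there is nothing to prove, and we set $\lambda_0=2$. Assume (a)–(d) for $m-1$. Since $\mathcal R$ is finite, it suffices to fix $\rho$ and to prove (a)–(d) for all sufficiently large $\lambda=\lambda_m$. For (d) this is immediate.

Write $\hat c=(c_1,\dots,c_{m-1})$ and $A=\rho_me^{-\lambda}$. For a constant $K$, let $\mu=\sqrt{\lambda^2+K}$, so that $\mu-\lambda\to0$ as $\lambda\to\infty$. As long as $\|p^0\|^2+2\|\hat c\|^2\le K$ and $Ae^{\mu s}<1$, we have
$$c_m(s)\le\Psi(s):=\frac{2\mu Ae^{\mu s}}{1-A^2e^{2\mu s}}. \tag{A.4}$$
Indeed, $c_m''\le\mu^2c_m+2c_m^3$, while $\Psi''=\mu^2\Psi+2\Psi^3$ and $\Psi'\ge\mu\Psi$. The free part of $c_m$ is $4\lambda^2A\mu^{-1}\sinh\mu s\le2\mu Ae^{\mu s}$. The free part of $\Psi$ is at least $\Psi(0)e^{\mu s}\ge2\mu Ae^{\mu s}$.

*Times away from $1$.* Suppose that the $(m-1)$-system exists on $[0,s_0]$, where $s_0<1$. Take $K$ larger than the maximum of its potential $V$ there. Then $p_m^0\to0$, and $\Psi\to0$ uniformly on $[0,s_0]$.

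The vector $\hat c$ solves the equation of the $(m-1)$-system with $(p_m^0)^2+2c_m^2$ added to the potential. Continuous dependence and (A.4) show that the bound $K$ is never reached for large $\lambda$. Hence the $m$-system exists on $[0,s_0]$, $c_m\to0$, and $(\hat c,\hat c')$ converges uniformly to the solution of the $(m-1)$-system. This proves (a), and it proves (c) when $i<m$.

*Times near $1$.* Let $i\ge m$. The $(m-1)$-system exists on $[0,1]$, where it satisfies $\|c\|+\|c'\|<C_0$ for some $C_0$. Fix $b\in(0,1)$, with $b>\rho_m$ if $i>m$, and set
$$\omega=\frac{2b^2}{(1-b^2)^2},\qquad C_1=C_0e^{1+\omega},\qquad K=1+8C_1^2 .$$
Fix $s_0\in(0,1)$ with $(1-s_0)^2(\lambda_{m-1}^2+K)\le1$. Let $\bar s$ be the largest $s\le1$ with $Ae^{\mu s}\le b$. Then $\bar s\to1$, and on $[0,\bar s]$ we have
$$\Psi(s)\le\frac{2\mu b}{1-b^2}e^{-\mu(\bar s-s)},\qquad\text{so that}\qquad\int_0^{\bar s}(\bar s-t)\,2\Psi(t)^2\,dt\le\omega .$$

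For large $\lambda$, the preceding case gives $\|\hat c(s_0)\|+\|\hat c'(s_0)\|\le C_0$ and $\|p^0\|<1$. For $s\in[s_0,\bar s]$, as long as $\|\hat c\|\le2C_1$, inequality (A.4) applies and
$$\|\hat c(s)\|\le C_0+\int_{s_0}^s(\bar s-t)\big(\lambda_{m-1}^2+K+2\Psi(t)^2\big)\|\hat c(t)\|\,dt .$$
Gronwall's inequality gives $\|\hat c\|\le C_1$. By continuation, the $m$-system exists on $[0,\bar s]$, with $\|\hat c\|\le C_1$.

If $i>m$, then $Ae^\mu\to\rho_m<b$. Thus $\bar s=1$ for large $\lambda$, which proves (b). If $i=m$, then $\bar s<1$ and $Ae^{\mu\bar s}=b$. By (A.1),
$$c_m(\bar s)\ge4\lambda A\sinh(\lambda\bar s)=(2b+o(1))\lambda\to\infty .$$
Since $\hat c(\bar s)$ is bounded, (c) follows. This completes the induction.

**Step 3: the direction at blow-up.** Take $m=n$. By (c), (d) and Step 1, we have $c_j\le\delta'c_i$ for all $j\ne i$ and all $s$ close to $s^*$. By (a), $s^*>1/2$.

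We next show that $p_j\le2c_j$ for $s\ge1/2$. If $\rho_j=0$, both functions vanish identically. Otherwise $p_j'c_j-p_jc_j'$ is negative at $s=0$ and has derivative $-(p^Tp^0)p_j^0c_j\le0$. Hence $p_j/c_j$ decreases. At $s=1/\lambda_j\le1/2$, property (a) and comparison give
$$p_j\le p_j^0\cosh\sqrt{5/4},\qquad c_j\ge p_j^0\sinh1 ,$$
and the ratio of these two bounds is less than $2$.

Near $s^*$ we therefore have $p_j\le2\delta'\|c\|\le2\delta'\|p\|$ for $j\ne i$. It follows that
$$\big\|p/\|p\|-e_i\big\|\le\sqrt{8n}\,\delta'<\delta .$$

Finally, (2.4) gives $\|\Lambda^Tc\|\ge\|c\|^2$. For a unit vector $\zeta\perp p$, it also gives $\|\Lambda\zeta\|\le\lambda_n$, and so $|\zeta^T\Lambda^Tc|\le\lambda_n\|c\|$. Since $c^T\Lambda p\ge0$ and $\|c\|\to\infty$, the angle between $\Lambda^Tc$ and $p$ tends to zero. Both assertions follow. ∎

### A.2 Proof of Lemma 2.2

Fix $\delta>0$, choose $D$ by Lemma 2.1, and fix a data set in $\mathcal F$. Let $\kappa\le1$. Below, $C$ may depend on $D$, $Q$ and the data, but not on $\kappa$, $t$, or the number $R$ introduced later.

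**Step 1: consequences of the conservation laws.** From (2.1),
$$W_2W_2^T=uu^T+\kappa^2D^2,\qquad W_1W_1^T=W_2^TW_2+\kappa^2(QQ^T-D^2).$$
With $a=\|u\|$, this gives
$$\|W_1\|,\|W_2\|\le a+C\kappa,\qquad a^2\le\|v\|\le a(a+C\kappa). \tag{A.5}$$
Let $\zeta\perp v$ be a unit vector and let $z=W_2\zeta$. Then $z\perp u$, so
$$\|z\|^2=\zeta^TW_2^Tz\le\|W_2^Tz\|=\kappa\|Dz\| .$$
Hence $\|W_2\zeta\|\le C\kappa$, and therefore $\|W_1^T\zeta\|\le C\kappa$. Since $\dot v=(a^2I+W_2^TW_2)W_1g$, we obtain
$$\Big\|\frac d{dt}\frac v{\|v\|}\Big\|\le C\kappa\|r\|\qquad\text{whenever }a\ge\kappa. \tag{A.6}$$

**Step 2: the direction after the escape.** For large $R$, let $s_1$ be the time at which the solution of (2.3) has $\|c\|=R$. Let $t_1$ be the corresponding time of the flow. For small $\kappa$, Lemma 2.1 shows that $v(t_1)/\|v(t_1)\|$ is within $\delta$ of $\sigma e_i$.

The quantity $E(t)=\|y\|-\|r(t)\|$ is nondecreasing, and $E\le\|Xw\|\le C(a+\kappa)^3$. At time $t_1$,
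$$\|y\|^2-\|r\|^2=2w^TX^Ty-\|Xw\|^2=2\kappa^3\|X^Ty\|\big(c^T\Lambda p+o(1)\big)\qquad(\kappa\to0).$$
By Lemma 2.1, $E(t_1)\ge(\kappa R)^3/C$ for small $\kappa$. If $R$ is large, it follows that $a\ge\kappa$ and $E\le Ca^3$ for all $t\ge t_1$.

By (1.1) and the independence of the inputs,
$$-\dot J\ge\|v\|^2\|X^Tr\|^2\ge a^4\|r\|^2/C .$$
Thus $\dot E\ge E^{4/3}\|r\|/C$ for $t\ge t_1$. Consequently $r\to0$ exponentially, and
$$\int_{t_1}^\infty\|r\|\,dt\le CE(t_1)^{-1/3}\le\frac C{\kappa R}.$$
By (A.6), the direction of $v$ moves by at most $C/R$ after time $t_1$.

**Step 3: the length.** For $t\ge t_1$ we have $\|W_2v\|\ge u^TW_2v/a=\|v\|^2/a\ge a\|v\|$. Therefore
$$\|w\|^2=v^TW_1W_1^Tv\ge(a^2-C\kappa^2)\|v\|^2. \tag{A.7}$$
On the other hand, Lemma 1.1 gives $w=X^+Xw+\kappa\Pi Q^Tv$, and $\|Xw\|\le2\|y\|$. Together with $\|v\|\ge a^2$, these bounds imply $a\le C$.

Hence $\|\dot\theta\|\le C\|r\|$ is integrable, and the flow converges. At the limit, $\|w\|=\|X^+y\|+O(\kappa)$. By (A.5) and (A.7), $\|w\|^2=a^6+O(\kappa)$ and $\|v\|=a^2+O(\kappa)$. Thus $\|v(\infty)\|\to\|X^+y\|^{2/3}>0$ as $\kappa\to0$.

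Since $\mathcal F$ is finite, we may choose $\delta$ small, then $R$ large, and then any sufficiently small $\kappa$. ∎

## Appendix B. Proofs for the enlarged networks

### B.1 Proof of Lemma 3.1

**Step 1: reduction.** Let $\mathcal E\subset\mathcal M^\perp$ be the row space of $X_2$. Gradient flow commutes with orthogonal changes of the hidden bases. We may therefore assume that each row of $P$ lies in $\mathcal E$ or is orthogonal to it.

A row of the second kind gives a chain of two hidden units. Their activations vanish on all training inputs, and their entries in $v$ and $u$ vanish. By (2.1), no weight touching them ever changes, and they contribute nothing to $w$. We delete them. If $X_2$ is empty, this proves the lemma.

Otherwise, identify the remaining new block of $v$ with a vector $v_2\in\mathcal E$. Let $\vartheta$ be the parameter vector with the constant block $BP$ subtracted from the first layer, and let $w(\vartheta)$ be its predictor. Then $\vartheta(0)$ does not depend on $B$, and the actual predictor is $w(\vartheta)+Bv_2(\vartheta)$. The two residuals are
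$$r_1=y_1-X_1w(\vartheta),\qquad r_2=y_2-X_2w(\vartheta)-BX_2v_2(\vartheta).$$
Put $J_1=\frac12\|r_1\|^2$ and $G=X_2(\partial_\vartheta w+B\,\partial_\vartheta v_2)$. The flow is
$$\dot\vartheta=-\nabla J_1+G^Tr_2,\qquad \dot r_2=G\nabla J_1-GG^Tr_2 .$$

Let $\bar\vartheta(t)$ be the gradient flow of $J_1$ from $\vartheta(0)$. Along it the new units are inactive, as above. It is thus the original flow with constant blocks appended, and it converges to a point with predictor $\bar w$. Moreover $v_2(\bar\vartheta)\equiv0$, so $(\partial_\vartheta v_2)\nabla J_1=0$ along $\bar\vartheta$.

**Step 2: finite times.** Let $\Delta=\|\vartheta-\bar\vartheta\|$. The derivative of $v_2$ with respect to the new block of $u$ is the transpose of the new diagonal block of $W_2$, which equals $I$ along $\bar\vartheta$. Hence, while $\Delta\le1/2$ and for large $B$,
$$\|G\|\le CB,\qquad GG^T\succeq C^{-1}B^2I,\qquad \|G\nabla J_1\|\le C(1+B\Delta),$$
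with $C$ independent of $B$ and $t$. It follows that
$$\frac d{dt}\|r_2\|\le-C^{-1}B^2\|r_2\|+C(1+B\Delta). \tag{B.1}$$
Integrating (B.1), and using that $\nabla J_1$ is Lipschitz on bounded sets, we get
$$\Delta(t)\le C\int_0^t\Delta+CB\int_0^t\|r_2\|\le\frac{C'(1+t)}B+C'\int_0^t\Delta .$$
For each fixed $T>0$, Gronwall's inequality gives $\Delta=O(1/B)$ on $[0,T]$. Then (B.1) gives $r_2(T)\to0$ as $B\to\infty$.

**Step 3: large times.** On a ball about $\bar\vartheta(\infty)$ that does not depend on $B$, the Jacobian of $r$ has full row rank, with least singular value at least $1/C$ for all large $B$. If $X_1$ is nonempty, this follows from $v\ne0$ by differentiating in $W_1$. If $X_1$ is empty, it follows from the bound on $GG^T$.

In this ball $\|\nabla J\|\ge\|r\|/C$. Hence $\|r\|$ decays exponentially, and $\|\dot\vartheta\|\le-C\frac d{dt}\|r\|$. Take $T$ large and then $B$ large. By Step 2, $\vartheta(T)$ is close to the center of the ball and $r(T)$ is small. The remaining path has length at most $C\|r(T)\|$, so it stays in the ball and converges to a regular zero. This also shows that $\vartheta(\infty)\to\bar\vartheta(\infty)$ as $B\to\infty$.

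The component of the final predictor orthogonal to $\mathcal E$ is that of $w(\vartheta(\infty))$, so it tends to that of $\bar w$. The component in $\mathcal E$ equals $X_2^+y_2$, because $r_2=0$. ∎

### B.2 Proof of Lemma 3.2

Let $\mu\le1$ and put $\Gamma^2=\|\nabla_\theta J\|^2+\mu\|\nabla_\phi J\|^2$. After decreasing $\varepsilon$, regularity gives $\|r\|\le C\Gamma$ on the ball of radius $\varepsilon$ about $(\theta^*,\phi^0)$.

For small $\eta$, an Euler step from a point of this ball has length at most $\eta\Gamma$ and lowers $J$ by at least $\eta\Gamma^2/2$. Unless $r=0$, it therefore lowers $\|r\|$ by at least
$$\frac{\eta\Gamma^2}{2\|r\|}\ge\frac{\eta\Gamma}{2C}.$$
While the iterates remain in the ball, $\|r\|$ decays geometrically, and the distance travelled from any point is at most $2C$ times the value of $\|r\|$ there. The same holds for the flow, since $\dot J=-\Gamma^2$.

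Consequently, a trajectory stays in the ball and converges to a zero of $r$ once it enters the open set
$$\big\{(\theta,\phi):\ \|(\theta,\phi)-(\theta^*,\phi^0)\|+2C\|r(\theta,\phi)\|<\varepsilon\big\}.$$
The unperturbed flow enters this set in finite time. By continuous dependence, and by the convergence of Euler's method on bounded time intervals, so do the perturbed trajectories when $\delta$ is small. ∎
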